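\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{From nonuniform observability on a fixed window to detectability:\\ a short proof by a weighted Gramian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huerta and Monz\'on stated that nonuniform complete observability of a linear time-varying system implies nonuniform exponential detectability. Their definition bounds two Gramians on the windows $[t,t+\sigma]$ whose length is at least a threshold $\sigma_0(t)$. We give a short, self-contained proof of the implication when the threshold is bounded, with any prescribed decay rate. It consists in differentiating one classical weighted Gramian, and uses no Riccati equation, duality or growth condition. A restriction on the threshold cannot be avoided: without one the statement is false, even for a scalar system with bounded coefficients. For Gramian bounds that are continuous in $\sigma$, we show that the implication holds for a given threshold if and only if that threshold is bounded on a relatively dense set, and that the short proof covers all of these cases.
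\end{abstract}

\section{Introduction}\label{sec-intro}

The object of this note is the linear time-varying system
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t),\qquad y(t)=C(t)x(t),\qquad t\in\R,
\end{equation}
with state $x(t)\in\R^n$ and output $y(t)\in\R^m$. The matrix functions $A$ and $C$ are measurable and locally bounded, and differential equations are understood to hold almost everywhere. The question is whether the state can be estimated with an exponentially decaying error when the observability of \eqref{sys} is allowed to deteriorate exponentially in $|t|$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\Phi_V(t,s)$ for the transition matrix of $\dot x=V(t)x$. Symmetric matrices are ordered as quadratic forms.

\subsection{Observability}
The information that the output on $[a,b]$ carries about $x(a)$ and about $x(b)$ is measured, respectively, by the Gramians
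\begin{align*}
M(a,b)&=\int_a^b\Phi_A^T(r,a)C^T(r)C(r)\Phi_A(r,a)\,dr,\\
N(a,b)&=\int_a^b\Phi_A^T(r,b)C^T(r)C(r)\Phi_A(r,b)\,dr=\Phi_A^T(a,b)M(a,b)\Phi_A(a,b).
\end{align*}
Complete observability (CO) means that every $a$ admits some $b>a$ with $M(a,b)>0$. Kalman's uniform complete observability \cite{Kalman} asks for constant positive upper and lower bounds for both Gramians on all windows of some fixed length. Nonuniform complete observability (NUCO) lets these bounds depend exponentially on $|t|$, and imposes them on the windows $[t,t+\sigma]$ with $\sigma\ge\sigma_0(t)$. This notion is due to Huerta \cite{H} and to Huerta and Monz\'on \cite{HM}, and is modelled on a controllability property of Huerta, Monz\'on and Robledo \cite{HMR}.

\subsection{Detectability}
An $n\times m$ gain $L(t)$ defines the observer $\dot{\hat x}=A\hat x+L(y-C\hat x)$, whose error $z=x-\hat x$ solves
\begin{equation}\label{err}
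\dot z(t)=[A(t)-L(t)C(t)]z(t).
\end{equation}
Detectability asks for a gain that makes \eqref{err} stable. The main result of \cite{HM}, Theorem~9, states that NUCO on $\R$ implies nonuniform exponential detectability (NUED). Its converse is studied in \cite{HM2}.

The only argument for this implication that we know of is the original one. It passes to the dual control system \cite[Theorem~6]{HM}, stabilizes that system by means of a Riccati differential equation \cite[Theorem~10]{HM}, and transfers the stability back \cite[Theorem~8]{HM}. Most of the work lies in the middle step, which is adapted from \cite[Section~4]{HMR} and needs a solution of the Riccati equation together with upper and lower bounds for it. That step also assumes nonuniform bounded growth of the plant, which is not among the hypotheses of \cite[Theorem~9]{HM}.

In the uniform theory there is a second classical route, in which the gain is obtained by inverting a Gramian over a finite window. It goes back to Lukes \cite{Lukes} and Kleinman \cite{Kleinman} for constant coefficients. An exponential weight that prescribes the decay rate appears in Slemrod \cite{Slemrod} and, for time-varying systems, in Cheng \cite{Cheng}. Rugh \cite[Chapters~14 and~15]{Rugh} presents the feedback and observer versions under uniform Gramian bounds.

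\subsection{Novelty of this work}
We take the second route, so neither our gain nor our Lyapunov function is new. Our observation is that they also settle the nonuniform problem. On a window of fixed length, the weight changes the constants in the Gramian bounds but not their exponents. The bounds for the Lyapunov function can therefore be read off from the hypothesis, and the rate in the weight can be taken large enough to absorb the nonuniformity. This gives Theorem~\ref{main}: NUCO with a bounded threshold implies NUED. The proof uses no result from the works cited above.

We do not prove \cite[Theorem~9]{HM} for an entirely arbitrary threshold $\sigma_0(t)$, which its wording allows, because in that generality it is false (Section~\ref{ex-gaps}). Theorem~\ref{sharp} determines the thresholds for which it is true when the Gramian bounds are continuous in $\sigma$, and reduces each of them to Theorem~\ref{main}.

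\subsection{Structure of the article}
Section~\ref{sec-prelim} contains the definitions, and Section~\ref{sec-examples} two examples that explain the choice of hypotheses. The main result is stated and proved in Section~\ref{sec-main}, independently of the examples, and is followed by the discussion of unbounded thresholds. Section~\ref{sec-concl} concludes.

\section{Nonuniform framework: basic notions and preliminaries}\label{sec-prelim}

The following are Definitions~8, 11 and~13 of \cite{HM}. We only add names for the data that occur in them.

\begin{definition}\label{def-nuco}
The system \eqref{sys} is \emph{NUCO on $\R$} if there are \emph{exponents} $\nu_0,\nu_1,\bar\nu_0,\bar\nu_1\ge0$, positive \emph{comparison functions} $\vartheta_0,\vartheta_1,\varrho_0,\varrho_1$ of $\sigma>0$, and a \emph{threshold} $\sigma_0\colon\R\to(0,+\infty)$ such that
\begin{align}
e^{-2\nu_0|t|}\vartheta_0(\sigma)I&\le M(t,t+\sigma)\le e^{2\nu_1|t|}\vartheta_1(\sigma)I,\label{Mb}\\
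e^{-2\bar\nu_0|t|}\varrho_0(\sigma)I&\le N(t,t+\sigma)\le e^{2\bar\nu_1|t|}\varrho_1(\sigma)I\label{Nb}
\end{align}
whenever $t\in\R$ and $\sigma\ge\sigma_0(t)$.
\end{definition}

\begin{definition}
The system \eqref{sys} is \emph{NUED} if some gain $L$ makes \eqref{err} nonuniformly exponentially stable forward, that is, if for some $K\ge1$, $\delta\ge0$ and $\beta>0$,
\begin{equation}\label{nues}
\|\Phi_{A-LC}(t,s)\|\le Ke^{\delta|s|}e^{-\beta(t-s)}\qquad\text{for all }t\ge s.
\end{equation}
\end{definition}

The plant has \emph{nonuniform bounded growth} if $\|\Phi_A(t,s)\|\le K_0e^{\eta|s|+a|t-s|}$ for some positive constants $K_0,\eta,a$ and all $t,s$. We mention this property only for comparison.

\begin{remark}\label{rem-co}
NUCO is intended to be strictly stronger than CO \cite[Remarks~4 and~7]{HM}, and all the NUCO examples in \cite[Section~4]{HM} have a constant threshold. If the threshold is unrestricted, however, the two notions coincide.

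Indeed, NUCO clearly implies CO. Conversely, given a CO system, choose $b_j>j$ with $M(j,b_j)>0$ for each $j\in\mathbb Z$, and let $\sigma_0$ equal $\tau_j:=|j|+1+b_j-j$ on $(j-1,j]$. If $t\in[j-1,j]$ and $\sigma\ge\tau_j$, then $[t,t+\sigma]\supseteq[j,b_j]$, so both Gramians of this window are positive definite. For each $\sigma$, only finitely many $j$ satisfy $\tau_j\le\sigma$. Continuity in $t$ and compactness then give \eqref{Mb}--\eqref{Nb} with zero exponents.
\end{remark}

\section{Examples}\label{sec-examples}

\subsection{Example 1: the threshold must be restricted}\label{ex-gaps}
Let $n=m=1$ and $A=0$, and let $C$ be the indicator function of $\bigcup_{k\ge2}[k!,k!+1]$. Given $t$, pick $k\ge2$ with $k!\ge t$ and put $\sigma_0(t)=k!+1-t$. For $\sigma\ge\sigma_0(t)$,
\[
1\le M(t,t+\sigma)=N(t,t+\sigma)\le\sigma ,
\]
so Definition~\ref{def-nuco} holds with any exponents. Since $C$ vanishes between $k!+1$ and $(k+1)!$, every gain gives $\Phi_{A-LC}((k+1)!,k!+1)=1$. Thus \eqref{nues} would imply
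\[
1\le K\exp\big((\delta+\beta)(k!+1)-\beta\,(k+1)!\big)\qquad\text{for all }k\ge2,
\]
but the right-hand side tends to $0$. The system is not NUED. Hence \cite[Theorem~9]{HM} fails for unrestricted thresholds, even if bounded growth is added to its hypotheses.

\subsection{Example 2: bounded growth is not automatic}\label{ex-growth}
Let $n=m=1$, $A(t)=\sqrt{|t|}$ and $C=1$. From
$\int_t^{t+\sigma}A(r)\,dr\le\sigma\sqrt{|t|+\sigma}\le\frac12(\sigma^2+\sigma+|t|)$
we get
\[
\sigma e^{-\sigma^2-\sigma-|t|}\le N(t,t+\sigma)\le\sigma\le M(t,t+\sigma)\le\sigma e^{\sigma^2+\sigma+|t|}.
\]
The system is therefore NUCO with $\sigma_0\equiv1$. Its plant does not have nonuniform bounded growth, because $\Phi_A(t,0)=\exp(\frac23t^{3/2})$ for $t\ge0$. Theorem~\ref{main} below applies to it nevertheless.

\section{Observability and detectability: main result}\label{sec-main}

If \eqref{sys} is NUCO with a bounded threshold, fix any $\sigma\ge\sup\sigma_0$ and put $c_i=\varrho_i(\sigma)$. Then \eqref{Nb} reads
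\begin{equation}\label{W}
c_0e^{-2\bar\nu_0|t|}I\le N(t,t+\sigma)\le c_1e^{2\bar\nu_1|t|}I\qquad\text{for all }t\in\R.
\end{equation}
This estimate, for one Gramian and one window length, is all that we need.

\begin{theorem}\label{main}
Suppose that \eqref{sys} is NUCO on $\R$ with a bounded threshold or, more generally, that \eqref{W} holds for some $\sigma,c_0,c_1>0$ and $\bar\nu_0,\bar\nu_1\ge0$. Then \eqref{sys} is NUED. More precisely, for every $\beta>0$ there are a measurable, locally bounded gain $L$ and a constant $K\ge1$ such that
\begin{equation}\label{goal}
\|\Phi_{A-LC}(t,s)\|\le Ke^{(\bar\nu_0+\bar\nu_1)|s|}e^{-\beta(t-s)}\qquad\text{for all }t\ge s.
\end{equation}
\end{theorem}

\subsection{Proof of the main result}

\begin{proof}
Put $\lambda=\beta+\bar\nu_0$ and define
\[
P(t)=\int_{t-\sigma}^{t}e^{-2\lambda(t-r)}\Phi_A^T(r,t)C^T(r)C(r)\Phi_A(r,t)\,dr,
\qquad L(t)=\tfrac12P^{-1}(t)C^T(t).
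\]
The weight lies in $[e^{-2\lambda\sigma},1]$, so $e^{-2\lambda\sigma}N(t-\sigma,t)\le P(t)\le N(t-\sigma,t)$. By \eqref{W} and $|t-\sigma|\le|t|+\sigma$,
\begin{equation}\label{Pb}
p_0e^{-2\bar\nu_0|t|}I\le P(t)\le p_1e^{2\bar\nu_1|t|}I,
\end{equation}
where $p_0=c_0e^{-2(\lambda+\bar\nu_0)\sigma}$ and $p_1=c_1e^{2\bar\nu_1\sigma}$. In particular, $L$ is well defined, measurable and locally bounded.

Writing $\Phi_A(r,t)=\Phi_A(r,0)\Phi_A(0,t)$ and taking the factors that depend on $t$ out of the integral shows that $P$ is locally Lipschitz. Since $\partial_t\Phi_A(0,t)=-\Phi_A(0,t)A(t)$, the product rule gives, almost everywhere,
\[
\dot P=-2\lambda P-A^TP-PA+C^TC-R^TR,
\qquad R(t):=e^{-\lambda\sigma}C(t-\sigma)\Phi_A(t-\sigma,t).
\]

Let $z$ solve \eqref{err} and put $v=z^TPz$. Because $2PLC=C^TC$,
\[
\dot v=z^T\big(\dot P+A^TP+PA-C^TC\big)z=-2\lambda v-|Rz|^2\le-2\lambda v .
\]
Hence $v(t)\le e^{-2\lambda(t-s)}v(s)$ for $t\ge s$, and \eqref{Pb} turns this into
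\[
|z(t)|\le\sqrt{p_1/p_0}\;e^{\bar\nu_0|t|+\bar\nu_1|s|}\,e^{-\lambda(t-s)}\,|z(s)|.
\]
As $|t|\le|s|+(t-s)$, we obtain \eqref{goal} with $K=\sqrt{p_1/p_0}\ge1$.
\end{proof}

\begin{remark}
The exponent $\delta=\bar\nu_0+\bar\nu_1$ does not depend on $\beta$. The additional requirement $\delta<\beta$, which is part of the notion of stability in \cite{HMR}, can therefore always be met. If $\bar\nu_0=\bar\nu_1=0$ and $C$ is bounded, then $L$ is bounded and we recover the classical uniform result.
\end{remark}

\subsection{Unbounded thresholds and counterexamples}
The proof of Theorem~\ref{main} is complete. The purpose of this subsection is to show that \eqref{W} loses none of the thresholds for which the implication is true, when the comparison functions are continuous on $(0,+\infty)$. A subset of $\R$ is \emph{relatively dense} if, for some $d>0$, it meets every closed interval of length $d$.

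\begin{theorem}\label{sharp}
Let $\sigma_0\colon\R\to(0,+\infty)$ be any function.
\begin{itemize}
\item[i)] If $\sigma_0$ is bounded on some relatively dense set, then every system that is NUCO with threshold $\sigma_0$ and continuous comparison functions satisfies \eqref{W}, and hence is NUED.
\item[ii)] Otherwise, there is a scalar system that is NUCO with threshold $\sigma_0$, zero exponents and continuous comparison functions, but is not NUED.
\end{itemize}
\end{theorem}

\begin{proof}
i) Choose $d$ so large that $E=\{t:\sigma_0(t)\le d\}$ meets every closed interval of length $d$. Given $t$, pick $t_0\in E\cap[t,t+d]$ and $t_1\in E\cap[t-d,t]$. The integrand of $N(a,b)$ is positive semidefinite and independent of $a$, so
\[
N(t_0,t+2d)\le N(t,t+2d)\le N(t_1,t+2d).
\]
The windows $[t_i,t+2d]$ have lengths in $[d,3d]$, so \eqref{Nb} applies to them. Since $|t_i|\le|t|+d$, we get \eqref{W} with
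\[
\sigma=2d,\qquad c_0=e^{-2\bar\nu_0d}\min_{[d,3d]}\varrho_0,\qquad c_1=e^{2\bar\nu_1d}\max_{[d,3d]}\varrho_1 .
\]

ii) For each $k$, the set $\{t:\sigma_0(t)>k\}$ contains arbitrarily long intervals. We can thus choose $s_2,s_3,\dots$ successively so that
\[
\sigma_0>k\ \text{ on }[s_k-k,s_k+1],\qquad |s_{k+1}|\ge|s_k|+3 .
\]
The intervals $J_k=[s_k,s_k+1]$ are at distance at least $2$ from one another. Put $a_k=k(1+|s_k|)$. Let $(A,C)=(a_k,0)$ on $J_k$ and $(A,C)=(0,1)$ outside these intervals. Both coefficients are locally bounded. Every gain gives $\Phi_{A-LC}(s_k+1,s_k)=e^{a_k}$, which exceeds $Ke^{\delta|s_k|}$ for large $k$, whatever $K$ and $\delta$ are. So the system is not NUED.

Now let $\sigma\ge\sigma_0(t)$. The window $[t,t+\sigma]$ can meet $J_k$ only if $k<\sigma$: otherwise $t\in[s_k-k,s_k+1]$, and then $\sigma_0(t)>k\ge\sigma$. Consequently $\int_t^{t+\sigma}A(r)\,dr\le g(\sigma)$, where $g$ is any continuous function with $g(\sigma)\ge\sum_{2\le k<\sigma}a_k$.

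Moreover, $C=1$ on a part of the window of measure at least $\min\{\sigma,1\}$. Indeed, if $\sigma\le2$ the window meets no $J_k$, and if $\sigma>2$ it contains $[t,t+2]$, which overlaps at most one $J_k$ in positive measure. Since $A\ge0$, both $M(t,t+\sigma)$ and $N(t,t+\sigma)$ lie between $\min\{\sigma,1\}e^{-2g(\sigma)}$ and $\sigma e^{2g(\sigma)}$. This proves \eqref{Mb}--\eqref{Nb} with zero exponents.
\end{proof}

In particular, the implication fails for every threshold with $\sigma_0(t)\to+\infty$ as $t\to+\infty$, however slowly it grows.

\section{Conclusions}\label{sec-concl}

Two-sided exponential bounds for the Gramian $N$ on windows of one fixed length give nonuniform exponential detectability, with an explicit gain and an arbitrary decay rate. This proves the implication of Huerta and Monz\'on for all bounded thresholds, without Riccati theory, duality or bounded growth. For unrestricted thresholds the implication is false. With continuous comparison functions, it holds exactly for the thresholds that are bounded on a relatively dense set, and each such case reduces to a window of fixed length.

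\end{document}
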